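# For How Long Can Open-Loop and Feedback Nash Equilibria Coincide in General-Sum Linear Quadratic Dynamic Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the open-loop Nash equilibrium (OLNE) of a dynamic game agrees with its feedback Nash equilibrium (FBNE), the former can be used in place of the latter. For time-invariant linear quadratic games with decoupled dynamics and nonsingular Riccati recursions, Chiu, Li, Bhatt and Mehr gave a condition for agreement that must be checked at every stage. We determine how far this check can be shortened. In state dimension $n$, agreement for $(n+1)16^n$ stages implies agreement for all horizons. An exponential number is necessary: there are two-agent potential games, with real data and positive definite costs, whose equilibria agree for $2^{\lfloor (n-3)/6\rfloor}$ stages and then separate. For rational data, with nonsingularity promised, deciding agreement for all horizons or up to a horizon written in binary is coNP-complete. If large cost weights or one unstable mode are allowed, it is NP-hard even to distinguish a zero gap from an arbitrarily large one.

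## I. Introduction

The Nash equilibrium of a dynamic game depends on what the agents observe [1]. In an *open-loop* Nash equilibrium (OLNE), each agent commits to a control sequence. In a *feedback* Nash equilibrium (FBNE), each agent reacts to the current state and anticipates the reactions of the others. The two usually differ, and a modeler would like to know in advance whether the choice matters.

Classes of games in which the equilibria coincide were identified in [3], [4], and the zero-sum case is treated in [1], [5]. For monotone stochastic games with weak interactions, their distance is bounded in [6]. The long-horizon behavior of the two Riccati recursions of a linear quadratic (LQ) game is compared numerically in [7].

The closest work is that of Chiu, Li, Bhatt and Mehr [2], on LQ games with decoupled dynamics. They show that the OLNE gains solve the feedback Riccati equations of an *auxiliary game*. The equilibria therefore coincide if the feedback gains of the original and auxiliary games agree at every stage [2, Thm. 1]. They also bound the FBNE-to-OLNE gap from above by a recursion over all stages [2, Thm. 2], and report that matching lower bounds appear difficult to obtain. Since the game data do not depend on time, one might hope to replace these recursions by a short test, as the Kalman rank condition does for controllability. This raises the question: *How many stages must be examined to know that the FBNE and OLNE coincide, and can any efficient test do better?*

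We answer it for the games of [2], under the same nonsingularity assumptions.

1. With $n$ states and real data, the equilibria can agree for $2^{\Omega(n)}$ stages before separating (Thm. 1).
2. If they ever separate, they do so within $(n+1)16^n$ stages, whatever the numbers of agents and inputs (Thm. 2).
3. For rational data, deciding agreement for all horizons, or up to a horizon written in binary, is coNP-complete. Unless $\mathrm P=\mathrm{NP}$, no bound computable in polynomial time from such an input can match the gap (Thm. 3).

The lower bounds use only two agents, positive definite costs and a strictly convex potential. Their main ingredient is a time-invariant quadratic optimization problem in which one coordinate influences another in proportion to a *product* of prescribed functions of the horizon. The upper bounds exploit the structure of the OLNE. For general rational recursions, deciding whether a sequence vanishes identically is PSPACE-hard [8].

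Several tools are borrowed. The dyadic progressions behind Thm. 1 form the standard extremal example for the covering theorem of [9]. The encoding of truth assignments by residues is from [10], and underlies the hardness of finding zeros of linear recurrences [11]. We also use telescoping storage terms [12], the linearization of the open-loop Riccati equation [13], doubling [14], and modular zero testing [15].

Section II fixes the model. Section III constructs games whose equilibria separate late, Section IV bounds how late this can happen, and Section V treats complexity.

*Notation:* We write $[k]:=\{1,\dots,k\}$. Norms are Euclidean or spectral, and $[M]_{i,:}$ is the $i$-th row block of $M$. Riccati matrices are indexed by the number $k$ of *remaining* stages, so they do not depend on the horizon.

## II. Preliminaries

### A. Linear Quadratic Games

In the game $\mathcal G=(A^i,B^i,Q^i,R^i:i\in[N])$ with horizon $T$, agent $i$ has dynamics and cost

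$$x^i_{t+1}=A^ix^i_t+B^iu^i_t,\qquad \sum_{t\in[T]}\big(u_t^{i\top}R^iu^i_t+x_{t+1}^\top Q^ix_{t+1}\big).\tag{1}$$

Here $x_t=(x^1_t,\dots,x^N_t)\in\mathbb R^n$, $Q^i\succeq0$ and $R^i\succ0$. Let $A,B,R$ be block diagonal with blocks $A^i,B^i,R^i$. Let $\hat B^i$ be the $i$-th column block of $B$, and set $S:=BR^{-1}B^\top$.

We call $\mathcal G$:

- *stable* if $A$ has spectral radius below $1$;
- *normalized* if $\|A\|\le2$, $\|B\|\le1$, and all eigenvalues of all $Q^i,R^i$ lie in $[1/(8n^2),4]$;
- a *potential game* if a single function of the control sequences changes, under every unilateral open-loop deviation, by the same amount as the deviator's cost.

### B. Feedback Nash Equilibria

Set $Z^i_0=Q^i$. For $k\ge1$, the gain $K_k$, with row blocks $K_k^i$, is defined by

$$\begin{aligned}R^iK^i_k&=\hat B^{i\top}Z^i_{k-1}(A-BK_k),\\ Z^i_k&=Q^i+(A-BK_k)^\top Z^i_{k-1}(A-BK_k)+K_k^{i\top}R^iK^i_k.\end{aligned}\tag{2}$$

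The first line is a linear system for $K_k$. Its coefficient matrix $P_k$ has row blocks $[R]_{i,:}+\hat B^{i\top}Z^i_{k-1}B$. If $P_1,\dots,P_T$ are invertible, the unique FBNE is $u_t=-K_{T-t+1}x_t$ [1, Cor. 6.1].

### C. Open-Loop Nash Equilibria

The auxiliary game of [2] keeps only the $i$-th row block of $Q^i$. We collect these blocks in one matrix $\bar Q$, with $[\bar Q]_{i,:}=[Q^i]_{i,:}$. Keeping the same row blocks of the open-loop Riccati matrices, as in [2, Lemma 1], gives $M_0=\bar Q$ and

$$\begin{aligned}\Lambda_k&=I+SM_{k-1},&F_k&=\Lambda_k^{-1}A,\\ L_k&=R^{-1}B^\top M_{k-1}F_k,&M_k&=\bar Q+A^\top M_{k-1}F_k.\end{aligned}\tag{3}$$

Note that $F_k=A-BL_k$. If $\Lambda_1,\dots,\Lambda_T$ are invertible, the OLNE is unique and satisfies $u_t=-L_{T-t+1}x_t$ along its trajectory [1, Thm. 6.2].

**Definition 1 (Gap and divergence horizon).** For $T\in\mathbb N\cup\{\infty\}$, a game is *$T$-regular* if $P_k$ and $\Lambda_k$ are invertible for all integers $1\le k\le T$. It is *regular* if it is $\infty$-regular. For a $T$-regular game, set

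$$\operatorname{gap}_T(\mathcal G):=\sup_{k\le T}\|K_k-L_k\|.$$

The *divergence horizon* $\tau(\mathcal G)$ is the least finite $T$ for which $\mathcal G$ is $T$-regular and $\operatorname{gap}_T(\mathcal G)>0$. If there is none, $\tau(\mathcal G):=\infty$.

$T$-regularity is the standing assumption of [2], and $\operatorname{gap}_T=0$ is the condition of [2, Thm. 1]. It holds exactly when the two equilibria generate the same controls from every initial state at every horizon up to $T$.

## III. Games Whose FBNE and OLNE Separate Late

### A. An Optimization Problem with Switches

**Definition 2 (Switches).** A family of $r\ge1$ *switches* consists of orthogonal matrices $U_j\in\mathbb R^{d_j\times d_j}$ and vectors $a_j,b_j\in\mathbb R^{d_j}$ of norm at most $1$, for $j\in[r]$. We set

$$s(k):=\prod_{j\in[r]}b_j^\top U_j^ka_j,\qquad k_\star:=\inf\{k\ge1:s(k)\ne0\}.$$

Let $\mathbb R^\nu:=\mathbb R^{r+1}\oplus\mathbb R^{d_1}\oplus\dots\oplus\mathbb R^{d_r}$, and let $e_0,\dots,e_r$ be the standard basis of the first summand. Regard $a_j,b_j$ as vectors in $\mathbb R^\nu$, and put $U:=\operatorname{diag}\{I,U_1,\dots,U_r\}$. Fix $\delta\in(0,1/2]$ and set

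$$\rho:=1-\delta,\qquad\beta:=1-\rho^2,\qquad\sigma:=\frac{\delta^2}{4},\qquad\eta:=\frac{\delta^3}{16},\qquad\theta:=\frac{\delta^2}{256}.$$

Define

$$W_a:=I+\eta\sum_{j}(e_{j-1}a_j^\top+a_je_{j-1}^\top),\qquad W_b:=I+\eta\sum_j(e_jb_j^\top+b_je_j^\top),$$

$$W:=\beta^{-1}(W_a-\rho^2UW_aU^\top),\qquad\Sigma:=(W_a+W_b)^{-1},$$

and the quadratic stage cost

$$\ell(z,z'):=(z'-\rho Uz)^\top W^{-1}(z'-\rho Uz)+\beta\,(z^\top\Sigma z-z'^\top\Sigma z').\tag{4}$$

**Lemma 1.** *The matrices $W_a,W_b,W$ are positive definite, and*

$$\sigma(\|z\|^2+\|z'\|^2)\le\ell(z,z')\le2(\|z\|^2+\|z'\|^2),\qquad\ell(0,z')\ge\tfrac12\|z'\|^2.$$

*Proof.* In each of $W_a$ and $W_b$, the summands act on mutually orthogonal subspaces. Hence $\|W_a-I\|,\|W_b-I\|\le\eta$. Since $\beta\ge3\delta/2$, we get $\|W-I\|\le2\eta/\beta\le\delta^2/12$. It follows that $\|W^{-1}-I\|\le\delta^2/11$ and $\|\Sigma-I/2\|\le\eta\le\delta^2/32$.

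Replacing $W^{-1}$ by $I$ and $\Sigma$ by $I/2$ therefore changes the matrix of $\ell$ by at most $2\delta^2/11+\delta^2/32<\delta^2/4$ in norm. The resulting form is

$$\tfrac{1+\rho^2}{2}(\|z\|^2+\|z'\|^2)-2\rho\,z'^\top Uz,$$

with eigenvalues $\delta^2/2$ and $(2-\delta)^2/2$. This gives the two-sided bound. The last claim follows from $(1+\rho^2)/2-\delta^2/4\ge1/2$. ∎

For $k\ge0$, define

$$V_k(z):=\min\Big\{\sum_{t\in[k]}\ell(z_{t-1},z_t):z_0=z\Big\}.\tag{5}$$

The objective is strictly convex, so the optimal path is unique and linear in $z$. Taking $z_1=\dots=z_k=0$ shows that $0\le V_k(z)\le2\|z\|^2$. Completing the square gives

$$\ell(z,u)+V_{k-1}(u)=V_k(z)+(u-\Phi_kz)^\top H_k(u-\Phi_kz),\tag{6}$$

where $\frac12I\preceq H_k\preceq4I$. Moreover $\|H_k\Phi_k\|\le2$, because $-H_k\Phi_k$ is a block of the matrix of $\ell$.

The next lemma shows that a disturbance in coordinate $e_0$ reaches coordinate $e_r$ only if every factor of $s(k)$ is nonzero.

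**Lemma 2.** *Let $k\ge1$, let $(z_t)$ be the optimal path in (5) from $z_0=e_0$, and set $h_{k,t}:=e_r^\top z_t$. Then*

$$h_{k,t}=(1-\rho^{2t})\rho^{k-t}\alpha_k\,s(k),\qquad0\le t\le k,$$

*for a number $\alpha_k\ge\eta^{-1}(\eta\rho^k/2)^{2r+1}$.*

*Proof.* Write $\Theta:=\rho U$ and $v_t:=z_t-\Theta z_{t-1}$. The last term of (4) telescopes, so up to a constant the objective is

$$\sum_{t\in[k]}v_t^\top W^{-1}v_t-\beta z_k^\top\Sigma z_k.$$

Put $\mu:=\Sigma z_k$. Stationarity in $v_t$ gives

$$v_t=\beta W(\Theta^\top)^{k-t}\mu=(W_a-\Theta W_a\Theta^\top)(\Theta^\top)^{k-t}\mu.$$

Substituting into $z_t=\Theta^te_0+\sum_{l\le t}\Theta^{t-l}v_l$ and telescoping again,

$$z_t=\rho^te_0+\big(W_a-\Theta^tW_a(\Theta^\top)^t\big)(\Theta^\top)^{k-t}\mu.\tag{7}$$

Both $U$ and $W_a$ fix $e_r$, so $h_{k,t}=(1-\rho^{2t})\rho^{k-t}e_r^\top\mu$.

It remains to compute $e_r^\top\mu$. Set $t=k$ in (7) and use $z_k=(W_a+W_b)\mu$. With $\kappa:=\rho^{2k}$, we obtain

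$$(W_b+\kappa U^kW_aU^{-k})\,\mu=\rho^ke_0.$$

With respect to $\mathbb R^{r+1}$ and its orthogonal complement, the positive definite matrix on the left is

$$\begin{bmatrix}(1+\kappa)I&\eta C\\ \eta C^\top&(1+\kappa)I\end{bmatrix},\qquad C:=\sum_j\big(e_jb_j^\top+\kappa e_{j-1}(U^ka_j)^\top\big).$$

Its Schur complement $J:=(1+\kappa)I-\frac{\eta^2}{1+\kappa}CC^\top$ satisfies $0\prec J\preceq2I$. Different switches occupy orthogonal subspaces, so $J$ is tridiagonal, with

$$J_{j,j-1}=-\frac{\eta^2\kappa}{1+\kappa}\,b_j^\top U_j^ka_j.$$

The cofactor formula gives $(J^{-1})_{r,0}=(-1)^r\prod_jJ_{j,j-1}/\det J$. Therefore $e_r^\top\mu=\alpha_ks(k)$, where

$$\alpha_k:=\frac{\rho^k}{\det J}\Big(\frac{\eta^2\kappa}{1+\kappa}\Big)^r.$$

The bound follows from $1+\kappa\le2$ and $0<\det J\le2^{r+1}$. ∎

### B. The Switch Game

We now divide problem (5) between two agents. Agent 1 controls coordinate $e_0$, and also wants coordinate $e_r$, which it does not control, to follow a target.

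**Definition 3 (Switch game).** Fix switches, $\delta\in(0,1/2]$, and $\lambda,\gamma>0$. The joint control is $u_t\in\mathbb R^\nu$. Agent 1 chooses $u^1_t=e_0^\top u_t$, and agent 2 chooses the remaining coordinates $u_t^2$. The states are

$$x^1_t=(u^1_{t-1},u^1_{t-2}),\qquad x^2_t=(u^2_{t-1},u^2_{t-2},w_t),\qquad w_{t+1}=\lambda w_t,$$

where $u_0,u_{-1}$ and $w_1\in\mathbb R$ are given by the initial state. Thus $n=2\nu+1$. The costs at stage $t$ are

$$c^2_t:=\ell(u_{t-1},u_t)+w_{t+1}^2,\qquad c^1_t:=c^2_t+(\theta e_r^\top u_t-\gamma w_{t+1})^2.$$

Both costs are quadratic forms in $x_{t+1}$. To put them in the form (1), take $R^i:=\frac\sigma2I$ and define $Q^i$ by $x_{t+1}^\top Q^ix_{t+1}=c^i_t-\frac\sigma2\|u^i_t\|^2$. The eigenvalues of $A$ are $0$ and $\lambda$, and Lemma 1 gives

$$\|A\|=\max\{1,\lambda\},\qquad\|B\|=1,\qquad\tfrac{\delta^2}8I\preceq Q^i,R^i\preceq(3+\gamma^2)I.\tag{8}$$

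For a state $x$, we write $z$ for the most recent joint control stored in it and $w$ for its target coordinate.

**Lemma 3.** *The switch game is a potential game. Every $\Lambda_k$ is invertible, and $-L_kx=\Phi_kz$.*

*Proof.* The form defining $Q^i$ differs from $c_t^2-\frac\sigma2\|u_t\|^2$ only by terms in the other agent's state. Hence $\bar Q$ is the matrix of the latter form, which is symmetric and positive definite. For symmetric $M\succeq0$, the matrix $I+SM$ is invertible and

$$M(I+SM)^{-1}=M^{1/2}(I+M^{1/2}SM^{1/2})^{-1}M^{1/2}\succeq0.$$

By induction in (3), every $M_k$ is symmetric positive semidefinite and every $\Lambda_k$ is invertible.

The difference $c^1_t-c^2_t$ does not involve agent 1's controls, so $\sum_tc_t^2$ is a potential. Up to a constant, it is the objective of (5). Its minimizer is therefore the unique OLNE, and (6) identifies the first control. ∎

**Lemma 4.** *For every $k$, the matrix $P_k$ of the switch game is invertible, with $\|P_k\|\le5$ and $\|P_k^{-1}\|\le4$. In particular, the game is regular.*

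*Proof.* Let $V^i_k:=x^\top(Z_k^i-Q^i)x$ be agent $i$'s FBNE cost-to-go. We prove by induction that it exists, depends only on $(z,w)$, and satisfies

$$|V^i_k(z,0)-V_k(z)|\le\theta V_k(z).\tag{9}$$

This is trivial for $k=0$. Assume it for $k$. With $k+1$ stages remaining, agent $i$ minimizes $\ell(z,u)+V_k(u)+\Psi^i_k(u,\lambda w)$ over $u^i$, where

$$\Psi^i_k(u,w'):=w'^2+\mathbf 1_{\{i=1\}}(\theta e_r^\top u-\gamma w')^2+V^i_k(u,w')-V_k(u).$$

Stack the vectors $\frac12\nabla_{u^i}\Psi^i_k(u,w')$, for $i=1,2$, and write the result as $E_ku+f_kw'$. By (6), the first-order conditions are

$$P_{k+1}u=H_{k+1}\Phi_{k+1}z-\lambda wf_k,\qquad P_{k+1}=H_{k+1}+E_k.\tag{10}$$

By (9),

$$|\Psi^i_k(u,0)|\le\theta^2\|u\|^2+\theta V_k(u)\le3\theta\|u\|^2.$$

Each row block of $E_k$ thus has norm at most $3\theta$, so $\|E_k\|\le5\theta\le1/4$. This proves the bounds on $P_{k+1}$. It also shows that $V^i_{k+1}$ exists and depends only on $(z,w)$.

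Now let $u$ solve (10) with $w=0$. Then $H_{k+1}(u-\Phi_{k+1}z)=-E_ku$, so (6) gives

$$\varepsilon:=\ell(z,u)+V_k(u)-V_{k+1}(z)=u^\top E_k^\top H_{k+1}^{-1}E_ku\in[0,50\theta^2\|u\|^2].$$

Since $V^i_{k+1}(z,0)-V_{k+1}(z)=\varepsilon+\Psi_k^i(u,0)$, we obtain

$$\begin{aligned}|V^i_{k+1}(z,0)-V_{k+1}(z)|&\le\varepsilon+\theta^2\|u\|^2+\theta\big(V_{k+1}(z)+\varepsilon-\ell(z,u)\big)\\&\le\theta V_{k+1}(z)+\big(50(1+\theta)\theta^2+\theta^2-\theta\sigma\big)\|u\|^2.\end{aligned}$$

The last coefficient is negative because $\sigma=64\theta$ and $\theta\le2^{-10}$. This proves (9) for $k+1$. ∎

### C. FBNE vs. OLNE of the Switch Game

Let $x^\circ$ be the unit state with $w=1$ and all other coordinates zero.

**Proposition 1.** *The switch game has $\tau(\mathcal G)=k_\star+1$. If $k_\star<\infty$ and $T>k_\star$ is finite, then*

$$\operatorname{gap}_T(\mathcal G)\ge g:=\frac{\gamma\lambda^{k_\star+1}}{80}\Big(\frac{\eta\rho^{k_\star}}2\Big)^{2r+1}|s(k_\star)|.\tag{11}$$

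*Moreover, the $T$-stage FBNE and OLNE trajectories from $x^\circ$ are at distance at least $\lambda^{T-k_\star-1}g/9$ at some time.*

*Proof.* Let $k\ge0$, and suppose that $K_j=L_j$ for all $j\in[k]$. By Lemma 3, over the last $k$ stages the FBNE follows the optimal path of (5). Hence $\Psi^2_k$ does not depend on $u$, and

$$\Psi^1_k(u,w')=\Psi^2_k(u,w')+\sum_{t=0}^k(\theta e_r^\top z_t-\gamma\lambda^tw')^2,$$

where $(z_t)$ is the optimal $k$-step path from $z_0=u$. With $h_{0,0}:=0$, linearity of this path gives

$$\tfrac12\nabla_{u^1}\Psi^1_k=\theta\sum_{t=0}^kh_{k,t}\,(\theta e_r^\top z_t-\gamma\lambda^tw').\tag{12}$$

If $k<k_\star$, every $h_{k,t}$ vanishes by Lemma 2. Then $E_k=0$ and $f_k=0$, so (10) gives $K_{k+1}=L_{k+1}$. By induction, $K_k=L_k$ for all $k\le k_\star$.

Now let $k=k_\star<\infty$. By (12), $f_k=-\theta\gamma\big(\sum_t\lambda^th_{k,t}\big)e_0$. The nonzero terms of this sum have the same sign, and $1-\rho^{2k}\ge\delta$. Keeping only the term $t=k$ and using Lemma 4,

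$$\lambda\|P_{k+1}^{-1}f_k\|\ge\tfrac15\,\theta\gamma\lambda^{k+1}\delta\,\alpha_k|s(k)|\ge g,$$

where the last step uses $\theta\delta=\eta/16$. The left side equals $\|K_{k+1}x^\circ\|$, while $L_{k+1}x^\circ=0$. This proves (11) and the formula for $\tau$.

From $x^\circ$, all OLNE controls vanish. At time $t=T-k_\star$, equation (10) and the bound $\|P_{k+1}^{-1}H_{k+1}\Phi_{k+1}\|\le8$ show that the FBNE controls satisfy $\|u_t\|+8\|u_{t-1}\|\ge\lambda^{t-1}g$. Both controls are stored in $x_{t+1}$, which proves the last claim. ∎

**Theorem 1.** *Let $r\ge1$ and $n=6r+3$. There is a regular two-agent potential game with real data, state dimension $n$, positive definite costs, and*

$$\tau(\mathcal G)=2^r+1.$$

*The game can be chosen to have any one of the following properties:*

*(a) it is stable and normalized;*

*(b) it is stable, and $\operatorname{gap}_{2^r+1}$ exceeds any prescribed number;*

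*(c) it is normalized, and $\operatorname{gap}_{2^r+1}\ge\frac1{40}(4/3)^{2^r}(4n)^{-n}$.*

*Proof.* Let $U_j$ be the planar rotation by $\pi/2^j$, and let $a_j=b_j$ be a unit vector. Then $\nu=3r+1$ and

$$s(k)=\prod_{j\in[r]}\cos(k\pi/2^j).$$

Every $k$ with $1\le k<2^r$ is an odd multiple of $2^{j-1}$ for some $j\in[r]$, and then the $j$-th factor vanishes. Since $|s(2^r)|=1$, we have $k_\star=2^r$.

Take $\delta=1/n$ and apply Proposition 1 and (8). For (a), take $\lambda=1/2$ and $\gamma=1$. For (b), take $\lambda=1/2$ and $\gamma$ large. For (c), take $\lambda=2$ and $\gamma=1$, and use

$$\rho^{2r+1}\ge\tfrac23,\qquad(\eta/2)^{2r+1}\ge(24r+12)^{-(6r+3)}\qquad\text{for }\delta=\tfrac1{6r+3}.\tag{13}$$

The first inequality is Bernoulli's, and the second follows from $\eta/2\ge(\delta/4)^3$. ∎

**Example 1.** For $r=11$, part (c) gives a normalized game with 69 states. Its equilibria agree from every initial state at all horizons up to 2048. At horizon 2049, the first-stage gains differ by more than $10^{85}$.

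**Remark 1.** The size of the gap comes from a large cost weight in (b), and from one unstable uncontrolled mode in (c). In (a) we claim only that the gap is positive. The rotations also have irrational entries. Cyclic shifts whose lengths are the first $r$ primes give rational examples with $\tau=\exp(\Omega(\sqrt{n\log n}))$.

## IV. Bounding the Divergence Horizon of LQ Games

We return to arbitrary games of the form (1), and first express agreement through open-loop quantities alone. Set $Y^i_0:=Q^i$ and

$$Y^i_k:=Q^i+F_k^\top Y^i_{k-1}F_k+L_k^{i\top}R^iL^i_k,\qquad D^i_k:=\hat B^{i\top}Y^i_{k-1}F_k-R^iL^i_k.\tag{14}$$

**Lemma 5.** *A $T$-regular game has $\operatorname{gap}_T=0$ if and only if $D^i_k=0$ for all $i$ and all $k\le T$.*

*Proof.* Suppose that $K_j=L_j$ for all $j<k$. Then $Z^i_{k-1}=Y^i_{k-1}$, so the equations $D^i_k=0$, $i\in[N]$, say that $L_k$ solves the first line of (2). Its unique solution is $K_k$. The claim follows by induction. ∎

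To cover singular $A$, we clear the denominators in (14). Given $x_1$ and $q_{k+1}$, consider the open-loop boundary value problem

$$x_{t+1}=Ax_t-Sp_t,\qquad p_t=\bar Qx_{t+1}+q_{t+1},\qquad q_t=A^\top p_t,\qquad t\in[k],\tag{15}$$

with controls $u_t:=-R^{-1}B^\top p_t$. Eliminating $q_1,\dots,q_k$ leaves a square block tridiagonal system in $(x_{t+1},p_t)_{t\in[k]}$. Let $\Delta_k$ be its determinant, and set $\Delta_0:=1$.

In the next two lemmas, $B,R,Q^i$ are fixed and $\Lambda_1=I+S\bar Q$ is assumed invertible. The matrix $A$ in (3), (14) and (15) ranges over all of $\mathbb R^{n\times n}$.

**Lemma 6.** *Each $\Delta_k$ is a nonzero polynomial in $A$. There are matrix polynomials $\mathcal D^i_k(A)$ such that, whenever $\Lambda_1,\dots,\Lambda_k$ are invertible,*

$$\Delta_k=\prod_{j\in[k]}\det\Lambda_j,\qquad\mathcal D^i_k(A)=\Delta_{k-1}\Delta_kD^i_k.$$

*Conversely, $\Delta_1\cdots\Delta_k\ne0$ implies that $\Lambda_1,\dots,\Lambda_k$ are invertible.*

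*Proof.* Block elimination, starting from $t=k$, produces the pivots

$$\begin{bmatrix}I&S\\-M_{j-1}&I\end{bmatrix},\qquad j=1,\dots,k,$$

whose determinants are $\det\Lambda_j$. This uses only the invertibility of $\Lambda_1,\dots,\Lambda_{k-1}$. It proves the product formula and, by induction, the converse statement. At $A=0$ we have $\Delta_k=(\det\Lambda_1)^k\ne0$.

For $q_{k+1}=0$, back substitution gives $x_{t+1}=F_{k-t+1}x_t$ and $u_t=-L_{k-t+1}x_t$. By Cramer's rule, these states and controls become polynomial in $A$ after multiplication by $\Delta_k$.

Unrolling (14) expresses $x'^\top Y^i_{k-1}F_kx$ as a sum of bilinear terms with constant coefficients. Each term pairs a state or control of the $(k-1)$-stage solution from $x'$ with one of the $k$-stage solution from $x$. Hence $\Delta_{k-1}\Delta_kY^i_{k-1}F_k$ is polynomial in $A$, and so is $\Delta_kL_k$. ∎

**Lemma 7.** *Fix any $A$ and any $i$, and let $y_k$ be a fixed entry of $\mathcal D^i_k(A)$. For every finite $T$, the Hankel matrix $[y_{j+l-1}]_{j,l\in[T]}$ has rank at most $(n+1)16^n$.*

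*Proof.* The rank bound is a closed condition on $A$. By Lemma 6, it therefore suffices to treat the dense set on which $\det A$ and all $\Delta_k$ are nonzero.

For such $A$, put $X_0:=I$, $X_k:=F_k^{-1}X_{k-1}$ and $\Pi_k:=M_kX_k$. By (3),

$$X_k=A^{-1}(X_{k-1}+S\Pi_{k-1}),\qquad\Pi_k=\bar QX_k+A^\top\Pi_{k-1}.$$

Thus the $2n\times n$ matrix $\Xi_k$ obtained by stacking $X_k$ and $\Pi_k$ equals $\mathcal H^k\Xi_0$, for a constant matrix $\mathcal H$. By (14), the matrices $\Omega^i_k:=X_k^\top Y^i_kX_k$ satisfy

$$\Omega^i_k-\Omega^i_{k-1}=X_k^\top Q^iX_k+\Pi_{k-1}^\top\hat B^i(R^i)^{-1}\hat B^{i\top}\Pi_{k-1}.\tag{16}$$

We also have $D^i_kX_k=\hat B^{i\top}(X_{k-1}^{-\top}\Omega^i_{k-1}-\Pi_{k-1})$ and $\Delta_k=(\det A)^k\det X_k$. Therefore

$$\mathcal D^i_k=(\det A)^{2k-1}\hat B^{i\top}\Big(\operatorname{adj}(X_{k-1})^\top\Omega^i_{k-1}-\det(X_{k-1})\,\Pi_{k-1}\Big)\operatorname{adj}(X_k).\tag{17}$$

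Say that a family of sequences has *order at most $d$* if it lies in one shift-invariant linear space of dimension at most $d$. These bounds add under sums and multiply under termwise products. Multiplication by a geometric sequence preserves them. Put $\omega:=\binom{2n}n$.

- The entries of $\Xi_k$ have order at most $2n$, by the Cayley–Hamilton theorem.
- By the Cauchy–Binet formula, the $j\times j$ minors of $\Xi_k$ are linear combinations of the entries of the $k$-th power of the $j$-th compound matrix of $\mathcal H$. They have order at most $\binom{2n}j\le\omega$. This covers $\det X_k$, and also the entries of $\operatorname{adj}(X_k)$.
- Products of two sequences from a space of dimension $2n$ span a space of dimension at most $n(2n+1)$. Taking partial sums adds at most one dimension. By (16), the entries of $\Omega_k^i$ have order at most $n(2n+1)+1$.

By (17), the sequence $(y_k)$ has order at most

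$$\omega^2\big(n(2n+1)+1+2n\big)=(n+1)(2n+1)\omega^2\le(n+1)16^n.$$

The last inequality holds because $(2n+1)\omega^2/16^n=\prod_{j\in[n]}(1-\frac1{4j^2})$. The rows of the Hankel matrix are initial segments of shifts of $(y_k)$, so the rank bound follows. ∎

**Theorem 2.** *If a game of the form (1) has $\tau(\mathcal G)<\infty$, then $\tau(\mathcal G)\le(n+1)16^n$. For $n\ge9$, the largest finite divergence horizon $\tau_{\max}(n)$ among real games of state dimension at most $n$ thus satisfies*

$$2^{\lfloor(n-3)/6\rfloor}<\tau_{\max}(n)\le(n+1)16^n.$$

*Proof.* Let $\tau=\tau(\mathcal G)$. By Lemmas 5 and 6, some entry sequence of some $\mathcal D^i_k(A)$ satisfies $y_1=\dots=y_{\tau-1}=0$ and $y_\tau\ne0$. Its $\tau\times\tau$ Hankel matrix vanishes above the antidiagonal and equals $y_\tau$ on it, so it has rank $\tau$. Lemma 7 gives the upper bound, and Theorem 1 gives the lower bound. ∎

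The condition of [2, Thm. 1] therefore needs checking only on the last $(n+1)16^n$ stages, however long the game is. No subexponential number of final stages suffices.

## V. Complexity of Deciding Coincidence

The promise problem **Coincidence** takes as input a game of the form (1) with rational data, and $T\in\mathbb N\cup\{\infty\}$, with all numbers in binary. The game is promised to be $T$-regular. The question is whether $\operatorname{gap}_T(\mathcal G)=0$.

**Proposition 2.** *From a 3-CNF formula $\varphi$ and an integer $\Gamma\ge1$ in binary, one can construct in polynomial time a finite horizon $T$ and a regular two-agent potential game, with rational data and positive definite costs, such that:*

*(i) if $\varphi$ is unsatisfiable, then $\operatorname{gap}_\infty=0$;*

*(ii) if $\varphi$ is satisfiable, then $\operatorname{gap}_T\ge\Gamma$, and the $T$-stage FBNE and OLNE trajectories from the unit state $x^\circ$ are at distance at least $\Gamma$ at some time.*

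*The game can be required to be stable, or to be normalized. It can be required to be both if (ii) is weakened to $\operatorname{gap}_T>0$.*

*Proof.* Let $\varphi$ have $v$ variables and $r-1$ clauses. Let $p_1<\dots<p_v$ be the first $v$ odd primes, and let $p_0\ge2$ be a power of two, chosen below. An integer $k$ encodes the assignment in which variable $l$ is true exactly when $p_l\mid k$.

For clause $j$, let $U_j$ have three diagonal blocks, one for each literal. The block of a literal in variable $l$ is the cyclic shift on $\mathbb Z/p_l$. Let $a_j$ have entry $1/2$ at residue $0$ of each block. Let $b_j$ have entry $1/d_j$ at each residue that makes the corresponding literal true. All other entries are zero. Both vectors have norm at most $1$, and

$$b_j^\top U_j^ka_j=\frac{\text{number of literals of clause }j\text{ made true by }k}{2d_j}.$$

For the last switch, let $U_r$ be the cyclic shift on $\mathbb Z/p_0$, and let $a_r=b_r$ be the indicator of residue $0$.

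Then $s(k)\ne0$ exactly when $p_0\mid k$ and $k$ encodes a satisfying assignment. In that case $s(k)\ge(6p_v)^{-r}$. Set $T:=1+p_0p_1\cdots p_v$. If $\varphi$ is unsatisfiable, then $k_\star=\infty$, and Proposition 1 gives (i). Otherwise, the Chinese remainder theorem gives $p_0\le k_\star<T$. It remains to choose the parameters.

*Stable games.* Take $p_0=2$, $\delta=1/(2T)$ and $\lambda=\rho$. Then $\rho^T\ge1/2$, and (11) gives

$$g\ge\frac\gamma{160}(\eta/4)^{2r+1}(6p_v)^{-r}.$$

Choose $\gamma$ so that the right side equals $18\Gamma$. This number has polynomial bit length.

*Normalized games.* Take $\delta=1/(6r+3)$, $\lambda=2$ and $\gamma=1$. Since $n\ge6r+3$, the game is normalized by (8). By (11) and (13),

$$g\ge\tfrac1{40}(4/3)^{p_0}(24r+12)^{-(6r+3)}(6p_v)^{-r}.$$

Let $p_0$ be the least power of two for which the right side is at least $18\Gamma$. Its value is polynomial in $r$, $v$ and $\log\Gamma$.

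In both cases $\lambda^{T-k_\star-1}\ge1/2$, so Proposition 1 gives (ii). For a game that is both stable and normalized, take $p_0=2$, $\delta=\lambda=1/2$ and $\gamma=1$, and use only $g>0$.

All dimensions are polynomial. The game data come from a bounded number of sums, products and inverses of rational matrices of polynomial bit length, so the construction takes polynomial time. ∎

**Proposition 3.** *Coincidence is in coNP.*

*Proof.* By Lemma 5 and Theorem 2, $\operatorname{gap}_T>0$ if and only if some entry of some $D^i_k$ is nonzero, with $k\le\min\{T,(n+1)16^n\}$. Such a $k$ has $O(n)$ bits. We show that a nonzero entry has a short certificate.

For finite $l\le T$, problem (15) with $l$ stages is uniquely solvable by Lemma 6. Define its *summary* to consist of the matrix of the map $(x_1,q_{l+1})\mapsto(x_{l+1},q_1)$ and the $N$ costs in (1), written as quadratic forms in $(x_1,q_{l+1})$.

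Suppose $l+l'\le T$. A solution with $l+l'$ stages consists of solutions with $l$ and $l'$ stages that agree on $(x_{l+1},q_{l+1})$. Given their summaries, this agreement is a $2n\times2n$ linear system. It is nonsingular because the longer problem is uniquely solvable. Solving it and adding the costs gives the summary for $l+l'$.

For $k\ge2$, repeated doubling thus produces the summary for $k-1$ in $O(\log k)$ such steps. On setting $q_k=0$, we have $q_1=(M_{k-1}-\bar Q)x_1$, and the costs are $x_1^\top(Y^i_{k-1}-Q^i)x_1$. This yields $M_{k-1}$ and $Y^i_{k-1}$, which for $k=1$ are part of the data. Equations (3) and (14) then give $D^i_k$.

Determinants have division-free arithmetic circuits that can be built in polynomial time [16]. Compute every inverse by Cramer's rule, and represent each rational number by an unreduced numerator and denominator. All denominators are nonzero. We obtain a circuit over $\{+,-,\times\}$, starting from the constant $1$, whose integer output is zero exactly when the chosen entry of $D^i_k$ is zero. Its size $\zeta$ is polynomial in the input length.

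The output has absolute value at most $2^{2^\zeta}$. If it is nonzero, one of the first $2^\zeta+1$ primes does not divide it, and this prime has $O(\zeta)$ bits. The certificate consists of $k$, $i$, the position of the entry, and this modulus. The verifier builds the circuit and checks that its output is nonzero modulo the given number. ∎

**Theorem 3.** *Coincidence is coNP-complete, both for finite $T$ in binary and for $T=\infty$. It remains so for regular two-agent potential games that are stable and normalized.*

*Moreover, fix any $\Gamma\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes, on all inputs of Coincidence, either of the following:*

*(a) a lower bound on $\operatorname{gap}_T$ that is positive whenever $\operatorname{gap}_T\ge\Gamma$;*

*(b) an upper bound on $\operatorname{gap}_T$ that is below $\Gamma$ whenever $\operatorname{gap}_T=0$.*

*Proof.* Completeness follows from Propositions 2 and 3. Either bound would distinguish cases (i) and (ii) of Proposition 2, and hence decide satisfiability. ∎

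**Remark 2.** The encoding of the horizon matters. Running (2) and (3) evaluates the gains with a number of arithmetic operations polynomial in $T$ and the dimensions. Theorem 3 concerns bounds whose cost is polynomial in $\log T$ and the size of the data. In particular, it covers every efficiently computable bound that depends on $(A^i,B^i,Q^i,R^i)$ alone.

## VI. Conclusion

For regular LQ games with decoupled dynamics and real data, the number of stages needed to certify that the FBNE and OLNE coincide is $2^{\Theta(n)}$. For rational data, the corresponding promise problem is coNP-complete, already for two agents with a strictly convex potential. The stagewise condition of [2] can therefore be truncated independently of the horizon, but it has no polynomial-time equivalent unless $\mathrm P=\mathrm{NP}$. The same obstruction applies to matching bounds on the gap. We have not determined the base of the exponential, for which our bounds give $2^{1/6}$ and $16$, or whether rational games can attain a divergence horizon of $2^{\Omega(n)}$.
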